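\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{booktabs}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Dc}{D_{\rm c}}
\newcommand{\Dm}{D_{\rm m}}
\newcommand{\Esp}{E_{\rm sp}}
\newcommand{\ka}{\kappa_{\rm a}}
\newcommand{\kb}{\kappa_{\rm b}}
\newcommand{\kp}{\kappa_{\rm p}}
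\newcommand{\kr}{\kappa_{\rm r}}

\begin{document}
\title{\textbf{How Many Times Can a Secret Soft-Covering Codebook Be Used?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the soft covering lemma, one output block of a discrete memoryless channel
(DMC), fed by a good codebook of rate $R>I(X;Y)$, cannot be told from an
i.i.d.\ sequence. We ask how long this remains true when the same codebook is
used repeatedly, with independent uniform messages, and is kept secret from a
computationally unbounded observer. The codebook may be drawn from any
ensemble, using a key of $e^{n\gamma}$ nats. For every DMC with linearly
independent rows, we bound from both sides the best exponent $\kappa^*$ of the
number of undetectable uses.

The bounds meet in two regimes. First, if $R/I(X;Y)\in(1,3)$ is fixed and the
channel is symmetric and sufficiently noisy, then
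\[
\kappa^*=E(R)+\min\{R,\gamma\},
\]
where $E(R)$ is the soft-covering exponent under relative entropy. In this
regime, secrecy multiplies the lifetime of a codebook by its size. The optimum
is attained by an ensemble in which each codeword is weakly biased against its
predecessors. Ordinary random coding is exponentially worse, since its exponent
never exceeds $R$. Second, for every symmetric channel and all rates below a
positive critical rate, independent codewords are optimal among all ensembles.
Without symmetry, the displayed formula holds to first order in the very noisy
limit, for $0<R/I(X;Y)\le3$. Elsewhere, a gap between the bounds may remain.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The soft covering lemma \cite{Wyner75,HV93} allows a transmitter to imitate an
i.i.d.\ channel output with a codebook of only $M=e^{nR}$ words, as soon as
$R>I(X;Y)$. It is the basis of stealthy and covert communication
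\cite{HK14,Bloch16}. The guarantee, however, concerns a single block, whereas a
codebook is normally installed once and used many times. An observer who
collects enough outputs will eventually notice the imitation. The natural
defense is to keep the codebook secret.

In this paper we study how much this defense is worth. A codebook $\calC$ is
selected by a secret key and then used $N=e^{n\kappa}$ times, with independent
messages. The observer knows the channel and the ensemble, but not the key, and
tests the hypothesis $\calH_0$, that all outputs are i.i.d.\ noise, against the
hypothesis $\calH_1$, that they came from $\calC$. We seek the largest $\kappa$
for which \emph{some} ensemble defeats \emph{every} test, and call it the
lifetime exponent.

The observer has three natural attacks. The first tries all possible codebooks
and runs, for each, the test that would be used if that codebook were known.
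The second looks for small groups of outputs that seem to come from a common
codeword. The third looks for the biases, of order $M^{-1/2}$, that a randomly
drawn codebook leaves in simple statistics. The first two attacks work against
every ensemble and give our converse. The third detects ordinary random codes
after about $M$ uses, at the latest.

Our main finding is that, for sufficiently noisy symmetric channels and
$1<R/I(X;Y)<3$, the designer can defeat everything short of exhaustive search.
The best public codebook then survives $e^{nE(R)}$ uses, in exponential order.
Each nat of key buys as many uses again, until the key length reaches about
$M$, and further key is useless. The optimal lifetime is therefore
$Me^{nE(R)}$, so every codeword can be sent exponentially many times without
being noticed. At low rates the answer is different: collisions are the best
attack, and no ensemble improves on independent codewords.

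We now place these results among earlier ones.

For one block and a known codebook, the exponent $E(R)$ was shown to be
achievable under relative entropy by Hayashi \cite{Hayashi11}, and to be exact
for the i.i.d.\ ensemble by Parizi, Telatar and Merhav \cite{PTM17}. Other
distance measures are treated in \cite{Hayashi06,YC19,YT19}. He, Pradhan and
Winter \cite{HPW} consider optimal codes. Among other results, they give a
converse of the sphere-packing type and improve on random coding at high rates.
Takahashi and Watanabe \cite{TW26} construct resolvability codes by sequential
weight updates. In all these works the codebook is public.

The starting point of this paper is Merhav's formulation of soft covering as a
Neyman--Pearson problem \cite{Merhav26a}, continued in \cite{Merhav26b} for
typical codes and mismatched detectors. There, too, the detector holds the
codebook and sees one block, but the outlook of \cite{Merhav26a} points to
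adversaries with less knowledge. The false-alarm exponent of \cite{Merhav26a}
reappears in our converse (Remark~\ref{rem:FA}).

Unknown codebooks have been studied from other angles. Romanov, Bendory and
Ordentlich \cite{RBO22} show that learning a random spherical codebook from
unlabeled Gaussian channel outputs becomes harder at capacity. Pseudorandom
codes \cite{CG24} are reusable secret codes that fool efficient observers,
under computational assumptions. Collision counting is the classical tool of
uniformity testing \cite{Paninski08}, and truncated likelihood ratios govern
the detection of sparse mixtures \cite{CW14}. We use both ideas. Our
construction borrows its feedback mechanism from discrepancy theory, namely the
self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS21} and the thinning
methods of \cite{DFGR19,DM24}.

This work departs from the above in three ways.
\begin{enumerate}
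\item \emph{The ensemble is optimized.} The converse applies to every
distribution on codebooks, however structured.
\item \emph{The number of uses may exceed the number of codewords.} The
construction must then cancel the biases of the codebook while leaving each
codeword almost as unpredictable as an independent one.
\item \emph{Method of proof.} We do not compute a second moment of the full
likelihood ratio. We replace the codewords by noise one at a time, in the
manner of Lindeberg, along the martingale generated by the construction. Each
replacement is controlled by a Poisson chaos expansion.
\end{enumerate}

Section~\ref{sec:notation} defines the problem and lists the tools.
Section~\ref{sec:main} states the main results. Section~\ref{sec:phase}
identifies regimes in which the bounds meet, and Section~\ref{sec:numerics}
illustrates them on the binary symmetric channel. Section~\ref{sec:conclusion}
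lists open questions. The two general bounds are proved in the appendix.

\section{Notation Conventions and Basic Background}
\label{sec:notation}

Let $W:\calX\to\calY$ be a DMC with $|\calX|\ge2$, let $P_X$ be an input
distribution, and let $P_Y$ be the induced output distribution. Both have full
support. \emph{Throughout, the rows $W(\cdot|x)$ are linearly independent.}
Thus $P_X$ is the only input that induces $P_Y$, and $I=I(X;Y)$ is positive.
Logarithms are natural, $[a]_+=\max\{a,0\}$, $\TV$ is total variation distance,
and $\doteq$ is equality in exponential order. We use the standard estimates of
the method of types.

We call the channel \emph{symmetric} if $P_X$ is uniform and, for all
$x,x'\in\calX$, there are permutations $\pi$ of $\calX$ and $\pi'$ of $\calY$
with $\pi(x)=x'$ and $W(\pi'(b)|\pi(a))=W(b|a)$ for all $a,b$. Examples are the
binary symmetric channel (BSC), the erasure channel and the $q$-ary symmetric
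channel.

Fix $R>0$ and put $M=\lceil e^{nR}\rceil$, $N=\lfloor e^{n\kappa}\rfloor$,
$\mu=P_X^{\otimes n}$ and $\nu=P_Y^{\otimes n}$. A codebook is a list
$\calC=(x^n(1),\ldots,x^n(M))$, and its output distribution is
\[
P_\calC=\frac1M\sum_{m=1}^MW^n(\cdot|x^n(m)).
\]
A \emph{scheme with key exponent} $\gamma\in[0,\infty]$ is a distribution on at
most $\exp\{e^{n\gamma}\}$ codebooks. The observer sees $N$ blocks and tests
\[
\calH_0:\ \nu^{\otimes N}\qquad\mbox{against}\qquad
\calH_1:\ \E_\calC\,P_\calC^{\otimes N}.
\]
A sequence of schemes is \emph{undetectable} at $\kappa$ if the total variation
distance between these two laws tends to $0$. Equivalently, the false-alarm
(FA) and missed-detection (MD) probabilities of every test sum to $1-o(1)$. It
is \emph{detected} at $\kappa$ if some test makes both probabilities vanish.
The \emph{lifetime exponent} $\kappa^*(R,\gamma)$ is the supremum of all
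$\kappa>0$ at which some sequence of schemes with key exponent $\gamma$ is
undetectable, and is $0$ if there is no such $\kappa$.

Define the likelihood ratios
\[
\ell(x,y)=\frac{W(y|x)}{P_Y(y)},\qquad
\ell_k(y_1,\ldots,y_k)=\sum_xP_X(x)\prod_{j=1}^k\ell(x,y_j).
\]
The second compares $k$ outputs of a common input letter with $k$ independent
outputs. For $s\ge0$, let
\begin{align*}
\Lambda(s)&=\ln\sum_{x,y}P_X(x)P_Y(y)\ell(x,y)^{1+s},\\
\Lambda_k(s)&=\ln\sum_{y_1,\ldots,y_k}P_Y(y_1)\cdots P_Y(y_k)\,
\ell_k(y_1,\ldots,y_k)^{1+s},\\
\bar\Lambda(s)&=\max_{Q_X:\,D(Q_X\|P_X)\le2R}\ \sum_xQ_X(x)
\ln\sum_yP_Y(y)\ell(x,y)^{1+s}.
\end{align*}
These functions are nonnegative and convex, they vanish at $s=0$, and
$\Lambda'(0)=I$. The soft-covering exponent of \cite{Hayashi11,PTM17} is
\begin{equation}
E(R)=\max_{0\le s\le1}\{sR-\Lambda(s)\},
\end{equation}
which is positive exactly when $R>I$.

We also need the singular value decomposition
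\begin{equation}
\ell(x,y)=\sum_{a=0}^{|\calX|-1}\sigma_a\varphi_a(x)\psi_a(y),\qquad
1=\sigma_0\ge\sigma_1\ge\cdots>0.
\end{equation}
Here $\varphi_0=\psi_0=1$, $\{\varphi_a\}$ is an orthonormal basis of
$L^2(P_X)$, and $\{\psi_a\}$ is orthonormal in $L^2(P_Y)$. For
$\xi=(a_1,\ldots,a_n)$, the corresponding products are denoted by $\sigma_\xi$,
$\varphi_\xi$ and $\psi_\xi$. Put
\begin{equation}
Z(\alpha)=\max\Bigl\{\max_x\sum_a\sigma_a^\alpha\varphi_a(x)^2,\
\max_y\sum_a\sigma_a^\alpha\psi_a(y)^2\Bigr\}\ \ge\ \sum_a\sigma_a^\alpha .
\label{eq:Z}
\end{equation}

The proofs rely on the following known facts.

\begin{enumerate}[label=(T\arabic*),leftmargin=2.7em]
\item\label{T1} \textbf{Poisson processes} \cite[Chapters 4 and 12]{LP17}.
Let $\omega\sim\Poi(\bar\nu)$ be a Poisson process with intensity measure
$\bar\nu$ on a finite set. The Mecke identity is
$\E\sum_{y\in\omega}f(y,\omega-y)=\int\E f(y,\omega)\,d\bar\nu(y)$, where
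$\omega-y$ is $\omega$ with one point at $y$ removed. For a function $h$ of $k$
variables, let
\[
\calI_k(h)=\sum_{J\subseteq\{1,\ldots,k\}}(-1)^{k-|J|}
\sum_{y_J}\int h\,d\bar\nu^{\otimes J^c},
\]
where $y_J$ runs over ordered tuples of distinct points of $\omega$ (distinct
points may share a location). Then
$\E\,\calI_k(h)^2\le k!\int h^2\,d\bar\nu^{\otimes k}$.

\item\label{T2} \textbf{Freedman's inequality} \cite{Freedman75}.
If $S$ is a sum of martingale differences bounded by $b$ in absolute value,
whose conditional variances sum to at most $v$, then
$\Pr\{|S|>a\}\le2\exp\{-a^2/(2v+2ab/3)\}$.

\item\label{T3} \textbf{Poisson approximation} \cite{BH84}.
The law $\mathrm{Binomial}(m,p)$ is within total variation distance $p$ of the
Poisson law with mean $mp$.

\item\label{T4} \textbf{Han's inequality} \cite[Section 17.6]{CT06}.
If $Y_1,\ldots,Y_k$ are exchangeable given $X$, then
$H(Y_1,\ldots,Y_j|X)/j$ is nonincreasing in $j$.
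\end{enumerate}

\section{Main Results}
\label{sec:main}

Let $\mathcal Q_k$ be the set of distributions $Q$ on $\calX\times\calY^k$ that
have $Q_X=P_X$ and are invariant under permutations of the $k$ outputs. In the
notation of \cite{Merhav26a}, extended to $k$ outputs, write
\[
\Dc(Q)=D(Q_{Y^k|X}\|W^{\otimes k}|P_X),\qquad
\Dm(Q)=D(Q_{Y^k}\|P_Y^{\otimes k}).
\]
With $\inf\emptyset=\infty$, define
\begin{align}
\Esp(R)&=\inf\{\Dc(Q):\ Q\in\mathcal Q_1,\ \E_Q\ln\ell(X,Y)>R\},\\
\bar\kappa_k(R)&=\inf\Bigl\{\frac{(k-1)R+\Dc(Q)}k:\ Q\in\mathcal Q_k,\
\Dm(Q)-\Dc(Q)>(k-1)R\Bigr\}.
\end{align}

\begin{theorem}[Converse]\label{thm:converse}
Every sequence of schemes with rate $R$ and key exponent $\gamma$ is detected
at every
\begin{equation}
\kappa>\min\Bigl\{\Esp(R)+\min\{R,\gamma\},\
\inf_{k\ge2}\bar\kappa_k(R)\Bigr\}.
\label{eq:converse}
\end{equation}
\end{theorem}

For the direct part, define
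\begin{align}
\kappa_k(R)&=\max_{0\le s\le1}\frac1k\Bigl[(1+s)(k-1)R
-\min\{\Lambda_k(s),k\bar\Lambda(s)\}\Bigr],\qquad k\ge2,\label{eq:kk}\\
\kp(R)&=\max_{0\le u\le1}\Bigl[(1+u)R
-\bigl(u+\tfrac12\bigr)\ln Z\Bigl(\frac4{1+2u}\Bigr)\Bigr],\label{eq:kp}\\
\ka(R)&=\inf\Bigl\{D(Q_Y\|P_Y):\
\sum_yQ_Y(y)D(P_{X|Y=y}\|P_X)\ge R\Bigr\}.\label{eq:ka}
\end{align}
These three quantities account, respectively, for correlations among $k$
outputs, for the pair correlations that survive balancing, and for atypical
outputs that the codebook does not cover. Let
\[
\kr(R)=\inf_{k\ge2}\kappa_k(R),\qquad
\kb(R)=\min\Bigl\{\ka(R),\ \kp(R),\ \inf_{k\ge3}\kappa_k(R)\Bigr\}.
\]

\begin{theorem}[Achievability]\label{thm:direct}
For all $R>0$ and $\gamma\in[0,\infty]$:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\kappa^*(R,\gamma)\ge\min\{\kr(R),\,E(R)+\gamma\}$.
\item If $\kb(R)>R$, then
$\kappa^*(R,\gamma)\ge\min\{\kb(R),\,E(R)+\gamma\}$.
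\end{enumerate}
\end{theorem}

Part (i) uses independent codewords. Part (ii) uses the \emph{self-balancing
ensemble}. Let $u$ attain the maximum in \eqref{eq:kp}, and put
\begin{equation}
\alpha=\frac4{1+2u},\qquad c_\xi=n^{-3}Z(\alpha)^{-n}\sigma_\xi^\alpha .
\label{eq:c}
\end{equation}
The codewords are drawn in order. Apart from a stopping rule that is almost
never triggered, the $t$-th codeword has the following density relative to
$\mu$:
\begin{equation}
p_t(x^n)=1-\sum_{j<t}\ \sum_{\xi\ne0}c_\xi\,
\varphi_\xi(x^n)\varphi_\xi(x^n(j)).
\label{eq:walk}
\end{equation}
For the BSC, the inner sum is a constant plus a multiple of
$\zeta^{d_{\rm H}(x^n,x^n(j))}$, where $0<\zeta<1$ and $d_{\rm H}$ is Hamming
distance. Each codeword is thus weakly repelled by the earlier ones.

To state our principal result, consider a \emph{very noisy family}
\begin{equation}
W_\epsilon(y|x)=P_Y(y)[1+\epsilon v(x,y)].
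\label{eq:vn}
\end{equation}
Here $P_X$, $P_Y$ and $v$ are fixed, $v$ has mean zero in each argument, and
the matrix $v$ has rank $|\calX|-1$. The quantities $I$, $E$ and $\kappa^*$ now
depend on $\epsilon$. The limit $n\to\infty$ is always taken first.

\begin{theorem}[Optimal lifetime]\label{thm:exact}
Consider a very noisy family.
\begin{enumerate}[label=(\roman*)]
\item Suppose that its channels are symmetric, and fix $r\in(1,3)$. For all
sufficiently small $\epsilon>0$, at the rate $R=rI$,
\begin{equation}
\kappa^*(R,\gamma)=E(R)+\min\{R,\gamma\}\qquad
\mbox{for all }\gamma\in[0,\infty].
\label{eq:exact}
\end{equation}
\item With or without symmetry, for $0<r\le3$ and $z\in[0,\infty]$,
\[
\lim_{\epsilon\to0}\frac{\kappa^*(rI,zI)}I=\frac{[r-1]_+^2}4+\min\{r,z\}.
\]
\end{enumerate}
\end{theorem}

Theorems \ref{thm:converse} and \ref{thm:direct} are proved in the appendix, and
Theorem~\ref{thm:exact} is deduced from them in Section~\ref{sec:phase}. The
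endpoint $r=3$ is the limit of $\Lambda'(1)/I$, and $\Lambda'(1)$ is the rate
at which $E(R)$ becomes a straight line.

\begin{remark}\label{rem:FA}
For $R\ge I$, $\Esp(R)$ is the limit, as $\tau\downarrow0$, of the FA exponent
$E_{\rm FA}(\tau,R)$ of \cite{Merhav26a}. Indeed, for $\tau>0$, that exponent
is the minimum of $\Dc(Q)+\lambda$ subject to
$\lambda=\E_Q\ln\ell-R\ge\tau$. Mixing $Q$ with $P_X\times W$ brings $\lambda$
down to $\tau$ without increasing $\Dc$.
\end{remark}

\begin{remark}
In the self-balancing ensemble, each codeword has conditional density at most
$3/2$ given the earlier ones. Any two codewords therefore have joint density at
most $9/4$. The usual threshold-decoding bound, for a legitimate receiver with
a better channel, holds for this ensemble up to that factor.
\end{remark}

\section{Properties and Phase Structure}
\label{sec:phase}

We first record the limitation of ordinary random coding. It applies, in
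particular, to the i.i.d.\ and the fixed-composition ensembles.

\begin{proposition}\label{prop:iid}
If the codewords are drawn independently from any common distribution on
$\calX^n$, the scheme is detected at every $\kappa>R$.
\end{proposition}

\begin{proof}
Decide $\calH_1$ if the empirical distribution of the first letters of the $N$
outputs is farther than $n/\sqrt N$ from $P_Y$. The FA probability vanishes by
Chebyshev's inequality. By linear independence of the rows, the MD probability
also vanishes, provided that the first letters of the codewords have an
empirical distribution farther than $n^2/\sqrt N$ from $P_X$.

If this proviso fails, the number of codewords that begin with a fixed letter
$a$ lies in a window of length $o(\sqrt M)$ around $MP_X(a)$. This number is
binomial. Whatever its parameter, each value in the window has probability
$O(M^{-1/2})$, by Stirling's formula. So the proviso holds with probability
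tending to one.
\end{proof}

\subsection{Symmetric channels}

\begin{lemma}\label{lem:sym}
For a symmetric channel:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\bar\Lambda=\Lambda$, and $k\Lambda(s)-\Lambda_k(s)$ is nonnegative and
nondecreasing in $k$.
\item $\Esp(R)\le E(R)$ if $R<\Lambda'(1)$, and
$\bar\kappa_k(R)\le\kappa_k(R)$ if $(k-1)R<\Lambda_k'(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By symmetry, $\sum_yP_Y(y)\ell(x,y)^{1+s}=e^{\Lambda(s)}$ for every $x$. As
a function of $y_{k+1}$, the ratio $\ell_{k+1}/\ell_k$ is a convex combination
of the functions $\ell(x,\cdot)$. Jensen's inequality gives
$\Lambda_{k+1}\le\Lambda_k+\Lambda$, and $\Lambda_1=0$.

(ii) By symmetry, the distribution
$Q=P_XW^{\otimes k}\ell_k^se^{-\Lambda_k(s)}$ has a uniform input marginal, so
it lies in $\mathcal Q_k$. It satisfies
\[
\Dc(Q)=s\Lambda_k'(s)-\Lambda_k(s),\qquad \Dm(Q)-\Dc(Q)=\Lambda_k'(s).
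\]
If $(k-1)R<\Lambda_k'(0)$, take $s=0$. Otherwise $\Lambda_k$ is strictly
convex, and we let $s$ decrease to the root in $[0,1)$ of
$\Lambda_k'(s)=(k-1)R$. In both cases we obtain $\bar\kappa_k\le\kappa_k$. The
same argument with $Q=P_XW\ell^se^{-\Lambda(s)}$ gives $\Esp\le E$.
\end{proof}

\begin{corollary}[Low rates]\label{cor:low}
For a symmetric channel, the rate
\[
R_{\rm cr}=\min\Bigl\{\Lambda'(1),\
\inf_{k\ge2}\frac{\Lambda_k'(1)}{k-1}\Bigr\}
\]
is positive, and $\kappa^*(R,\gamma)=\min\{\kr(R),E(R)+\gamma\}$ for all
$R<R_{\rm cr}$.
\end{corollary}

\begin{proof}
The equality follows from Theorems \ref{thm:converse} and \ref{thm:direct}(i)
and Lemma~\ref{lem:sym}(ii). For independent $X,X'\sim P_X$, the number
$e^{\Lambda_k(1)}$ is the $k$-th moment of $\sum_yP_Y(y)\ell(X,y)\ell(X',y)$.
Hence $\Lambda_k(1)$ is convex in $k$ and vanishes at $k=1$. It follows that
$\Lambda_k'(1)\ge\Lambda_k(1)\ge(k-1)\Lambda_2(1)$, where
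$\Lambda_2(1)=\ln\sum_a\sigma_a^4>0$. Also $\Lambda'(1)\ge I>0$.
\end{proof}

For a given channel, the second regime can be certified by finitely many
inequalities.

\begin{corollary}[Exhaustive search is optimal]\label{cor:high}
Let the channel be symmetric, let $I<R<\Lambda'(1)$, and let $s\in(0,1)$ solve
$\Lambda'(s)=R$. Suppose that for some $k_0\ge3$,
\begin{align}
\min\{\ka(R),\kp(R),\kappa_3(R),\ldots,\kappa_{k_0}(R)\}&\ge R+E(R),
\label{eq:cond1}\\
k_0\Lambda(s)-\Lambda_{k_0}(s)&\ge(1+s)R.\label{eq:cond2}
\end{align}
Then \eqref{eq:exact} holds.
\end{corollary}

\begin{proof}
We have $E(R)=sR-\Lambda(s)>0$. Using this $s$ in \eqref{eq:kk},
\[
k\kappa_k(R)\ge k[R+E(R)]+[k\Lambda(s)-\Lambda_k(s)]-(1+s)R .
\]
By Lemma~\ref{lem:sym}(i) and \eqref{eq:cond2}, $\kappa_k(R)\ge R+E(R)$ for all
$k\ge k_0$. Thus $\kb(R)\ge R+E(R)>R$, and Theorem~\ref{thm:direct}(ii) gives
the lower bound. Theorem~\ref{thm:converse} and Lemma~\ref{lem:sym}(ii) give
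the upper bound.
\end{proof}

\subsection{Very noisy channels}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Since $\ell=1+\epsilon v$, Taylor expansion gives
$I=\frac{\epsilon^2}2\sum_{x,y}P_X(x)P_Y(y)v(x,y)^2+O(\epsilon^3)$. Let $R=rI$
with $0<r\le3$. Uniformly for bounded $s$,
\[
\frac{\Lambda(s)}I\to s(1+s),\qquad\frac{\Lambda'(s)}I\to1+2s,\qquad
\frac{\bar\Lambda(s)}I\to s(1+s).
\]
The last limit holds because $D(Q_X\|P_X)\le2R$ forces $Q_X\to P_X$. Therefore
$E(R)/I\to e(r):=[r-1]_+^2/4$. For $1\le r\le3$ we have $e(r)\le r/3$, with
strict inequality if $r<3$.

We need three further estimates.
\begin{enumerate}[label=(\alph*)]
\item For fixed $k$, $\ell_k=1+O(\epsilon^2)$ and $\ell_k$ has mean one, so
$\Lambda_k(s)=O(\epsilon^4)$. Taking $s=1$ gives
$\kappa_k(R)\ge2(1-1/k)R-O(\epsilon^4)$. For $k\ge3$, this is at least
$\frac43R-o(I)$.
\item The singular functions do not depend on $\epsilon$, and
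$\sigma_a=O(\epsilon)$ for $a\ge1$. Taking $u=1/3$ gives
$\kp(R)\ge\frac43R-O(\epsilon^{12/5})=\frac43R-o(I)$.
\item The numbers $D(P_{X|Y=y}\|P_X)$ are $O(I)$ and have mean $I$ under $P_Y$.
If $r>1$, the constraint in \eqref{eq:ka} therefore keeps $Q_Y$ a fixed
distance away from $P_Y$. Hence $\ka(R)/I\to\infty$.
\end{enumerate}

(i) The root $s$ of $\Lambda'(s)=R$ tends to $s_0=(r-1)/2\in(0,1)$. Fix an
integer $k_0>r/s_0$. Then $k_0s_0(1+s_0)>(1+s_0)r$, so \eqref{eq:cond2} holds
for small $\epsilon$, by (a). Condition \eqref{eq:cond1} follows from (a)--(c)
and $e(r)<r/3$. Now apply Corollary~\ref{cor:high}.

(ii) The choice $Q(y|x)\propto W_\epsilon(y|x)\ell(x,y)^s$ gives
$\E_Q\ln\ell=(1+2s+o(1))I$ and $\Dc(Q)=(s^2+o(1))I$. Letting
$s\downarrow[r-1]_+/2$ shows that $\limsup\Esp(R)/I\le e(r)$.
Theorem~\ref{thm:converse} then gives the upper bound.

For the lower bound, fix $k_0$ and use $s=[r-1]_+/2$ in \eqref{eq:kk}.
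Uniformly in $k>k_0$,
\[
\kappa_k(R)\ge\Bigl(1-\frac1{k_0}\Bigr)(1+s)R-\bar\Lambda(s)
\ge\Bigl[r+e(r)-\frac{2r}{k_0}-o(1)\Bigr]I .
\]
Use (a) for $k\le k_0$, and then let $k_0\to\infty$. For $r\le1$ this gives
$\liminf\kr(R)/I\ge r$. For $1<r\le3$, together with (b) and (c), it gives
$\liminf\kb(R)/I\ge r+e(r)>r$. Theorem~\ref{thm:direct} completes the proof.
\end{proof}

\section{Numerical Illustration: Binary Symmetric Channel}
\label{sec:numerics}

Let the crossover probability be $p\in(0,\frac12)$, and put $\rho=1-2p$. Then
$\sigma_1=\rho$, $Z(\alpha)=1+\rho^\alpha$, $\ka(R)=\infty$ for $R>I$, and
\[
\Lambda(s)=\ln\frac{(1+\rho)^{1+s}+(1-\rho)^{1+s}}2,\qquad
\Lambda_k(1)=\ln\frac{(1+\rho^2)^k+(1-\rho^2)^k}2\le\frac{k^2\rho^4}2 .
\]
The function $\Lambda_2$ is $\Lambda$ with $\rho$ replaced by $\theta=\rho^2$.

\emph{Pair collisions.} For every BSC,
\begin{equation}
\kappa^*(R,\infty)=\kappa_2(R)\qquad\mbox{for all }R<\Lambda_2'(1).
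\label{eq:bsclow}
\end{equation}
To verify this, note that
$(1+\theta^2)\Lambda_2'(1)
=\frac12[(1+\theta)^2\ln(1+\theta)+(1-\theta)^2\ln(1-\theta)]$.
The right side vanishes at $\theta=0$, as does its derivative, and its second
derivative is $3+\ln(1-\theta^2)\le3$. It is therefore at most
$\frac32\theta^2$, which gives
$\Lambda_2'(1)\le\frac32\ln(1+\theta^2)=\frac32\Lambda_2(1)$. Hence
$\kappa_2(R)\le2R/3$ at $R=\Lambda_2'(1)$, and also at smaller rates, since
$\kappa_2(R)/R$ is nondecreasing. On the other hand, $s=0$ gives
$\kappa_k(R)\ge2R/3$ for $k\ge3$. So $\kr=\kappa_2$, and \eqref{eq:bsclow}
follows from Theorems \ref{thm:converse} and \ref{thm:direct}(i) and
Lemma~\ref{lem:sym}(ii).

For $p=0.11$, we have $I\approx0.347$, $\Lambda_2'(0)\approx0.199$ and
$\Lambda_2'(1)\approx0.396$. The optimal lifetime exponent equals the birthday
value $R/2$ up to $R\approx0.199$, and stays below $2R/3$ up to
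$R\approx0.396$. It has no singularity at the soft covering threshold $R=I$.

\emph{Exhaustive search.} For $p=0.45$, we have $I\approx0.005008$, and
Corollary~\ref{cor:high} applies with $k_0=20$ to all $R\in[0.006,0.009]$.
Indeed, $u=1/6$ gives $\kp(R)\ge\frac76R-0.000667$, and $s=1$ gives
$\kappa_k(R)\ge\frac43R-0.001$ for $3\le k\le20$. Both bounds exceed $R+E(R)$
at the endpoints (Table~\ref{tab}), and hence in between, by convexity of $E$.

For \eqref{eq:cond2}, convexity gives
$20\Lambda(s)-\Lambda_{20}(s)\ge s[20I-\Lambda_{20}(1)]\ge0.08s$. Also
$\Lambda''<0.0101$, so $R\le I+0.0101s$, and in particular $s\ge0.09$. These
bounds imply $(1+s)R\le0.08s$.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
$R$ & best public codebook, $E(R)$ & independent codewords &
best secret codebook\\
\midrule
0.006 & 0.000049 & $\le0.006$ & 0.006049\\
0.007 & 0.000199 & $\le0.007$ & 0.007199\\
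0.008 & 0.000450 & $\le0.008$ & 0.008450\\
0.009 & 0.000802 & $\le0.009$ & 0.009802\\
\bottomrule
\end{tabular}
\caption{\textbf{Lifetime exponents} of the BSC with $p=0.45$, in nats.}
\label{tab}
\end{table}

\section{Conclusion and Outlook}
\label{sec:conclusion}

We bounded the number of times a secret codebook can be used before an
unbounded observer can tell its outputs from noise. Three conclusions follow.
\begin{enumerate}[noitemsep]
\item \emph{The value of secrecy.} For sufficiently noisy symmetric channels
and $1<R/I<3$, the optimal lifetime is $e^{nE(R)}$ times the smaller of the key
length and the codebook size, in exponential order.
\item \emph{Random coding is not optimal.} In that regime, and with enough key,
the self-balancing ensemble outlives every ensemble of i.i.d.\ codewords by an
exponential factor.
\item \emph{Collisions cannot be designed away.} For symmetric channels at low
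rates, no ensemble improves on independent codewords.
\end{enumerate}

The following questions remain open.
\begin{enumerate}[noitemsep]
\item \emph{The remaining rates.} We do not know $\kappa^*$ when $\kp$ is the
smallest term in $\kb$. One would have to decide whether a codebook can cancel
the biases in many more than $M$ directions and still be hard to guess.
\item \emph{Asymmetric channels.} Here codewords of atypical composition affect
the exponent, and our bounds agree only to first order in the very noisy limit.
\item \emph{The square-root regime.} In covert communication the signal
strength vanishes with $n$, which calls for a version of
Theorem~\ref{thm:exact} with the two limits taken together.
\end{enumerate}

\section*{Appendix -- Proofs of Theorems \ref{thm:converse} and \ref{thm:direct}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
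\setcounter{subsection}{0}

From now on, $x$ and $y$ denote sequences of length $n$, and $n$ is large.

\subsection{The converse}

We decide $\calH_1$ if either of two tests does so. The first is a check on
compositions. The second depends on which term attains the minimum in
\eqref{eq:converse}. All estimates are uniform over codebooks.

\emph{Compositions.} Call a codebook regular if at least half of its codewords
have a type within Euclidean distance $n^{-1/4}$ of $P_X$. The first test
decides $\calH_1$ if more than a quarter of the outputs have a type farther
than $n^{-1/3}$ from $P_Y$. Output types fluctuate by $O(n^{-1/2})$ around
their means, so its FA probability vanishes. By linear independence,
$\|P'W-P_Y\|\ge c\|P'-P_X\|$ for all $P'$ and some $c>0$. So its MD probability
vanishes for irregular codebooks.

For each regular codebook, fix a set $\calM$ of at least
$M/[2(n+1)^{|\calX|}]$ messages whose codewords share one type $P'$ within
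$n^{-1/4}$ of $P_X$. Given $Q\in\mathcal Q_k$ with $\Dc(Q)<\infty$, associate
with each such $P'$ a joint type $Q'=Q+O(n^{-1/4})$ that has input marginal
$P'$ and is supported within the support of $Q$.

\emph{Exhaustive search.} Suppose that $\kappa>\Dc(Q)+\min\{R,\gamma\}$ for
some $Q\in\mathcal Q_1$ with $\E_Q\ln\ell>R$. For a regular $\calC$, let
$\calA_\calC$ be the set of outputs that have joint type $Q'$ with some
codeword indexed by $\calM$. Let $\pi$ be the probability that a given such
codeword produces this joint type, and put
$\beta=\pi|\calM|/M\doteq e^{-n\Dc(Q)}$. Then, for some fixed $\delta>0$,
\[
P_\calC(\calA_\calC)\ge\beta,\qquad
\nu(\calA_\calC)\le|\calM|\,\pi\,e^{-n\E_{Q'}\ln\ell}\le\beta e^{-n\delta}.
\]
Decide $\calH_1$ if, for some regular $\calC$ in the scheme, at least
$N\beta/2$ outputs fall in $\calA_\calC$. Since $N\beta\to\infty$, the MD
probability vanishes for regular codebooks. Under $\calH_0$, a given $\calC$
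triggers the test with probability at most
$(2e^{1-n\delta})^{N\beta/2}\le e^{-N\beta}$. The logarithm of the number of
candidates is at most $\min\{e^{n\gamma},nM\ln|\calX|\}=o(N\beta)$. The FA
probability therefore vanishes by the union bound.

\emph{Collisions.} Suppose instead that for some $k\ge2$ and
$Q\in\mathcal Q_k$,
\[
\vartheta:=k\kappa-(k-1)R-\Dc(Q)>0,\qquad \Dm(Q)-\Dc(Q)>(k-1)R .
\]
Form $k$ disjoint groups of $N'=\lfloor N/k\rfloor$ outputs. Let $S$ count the
$k$-tuples, with one member from each group, whose joint type is the output
marginal of one of the types $Q'$. Under $\calH_0$, the exponent of $\E S$ is
at most $k\kappa-\Dm(Q)<\vartheta$. Choose $\vartheta'$ strictly between these
two numbers, and decide $\calH_1$ if $S\ge e^{n\vartheta'}$. The FA probability
vanishes by Markov's inequality.

Under a regular codebook, $S\ge S'$, where $S'$ counts the tuples whose members
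all come from one message in $\calM$ and have joint type $Q'$ with its
codeword. For a nonempty $J\subseteq\{1,\ldots,k\}$ of size $j$, let $\pi_J$ be
the probability that $j$ outputs of such a codeword realize the
$(X,Y_J)$-marginal of $Q'$. Put
\[
m_J=|\calM|(N'/M)^j\pi_J,
\]
and omit the subscript when $J$ is the full set. Then
$\E S'=m\doteq e^{n\vartheta}$. By \ref{T4}, the conditional divergence of the
$(X,Y_J)$-marginal of $Q$ is at most $(j/k)\Dc(Q)$. The exponent of $m_J$ is
therefore at least
\[
R+j(\kappa-R)-\frac jk\Dc(Q)=\Bigl(1-\frac jk\Bigr)R+\frac jk\vartheta>0 .
\]
Disjoint tuples are independent. Two tuples that share exactly the positions in
$J$ are both counted with probability $|\calM|M^{-(2k-j)}\pi^2/\pi_J$, by the
permutation symmetry of type classes. There are at most $(N')^{2k-j}$ such
pairs. Hence $\mathrm{Var}(S')\le\sum_Jm^2/m_J=o(m^2)$, and the MD probability
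vanishes. This proves Theorem~\ref{thm:converse}.

\subsection{Replacing one codeword}

Let $L_x(y)=W^n(y|x)/\nu(y)=\sum_\xi\sigma_\xi\varphi_\xi(x)\psi_\xi(y)$. The
operator $Tf=\int f(x)L_x\,d\mu(x)$ maps input densities to output densities.
Any numbers $\{b_\xi\}$ define an operator
$\sum_\xi b_\xi\langle\cdot,\varphi_\xi\rangle\varphi_\xi$ on $L^2(\mu)$ and an
operator $\sum_\xi b_\xi\langle\cdot,\psi_\xi\rangle\psi_\xi$ on $L^2(\nu)$. We
denote both by $B$, so that $TB=BT$, and call $\{b_\xi\}$ the multipliers of
$B$. By \eqref{eq:Z} and \eqref{eq:c}, for all $x$ and $y$,
\begin{equation}
\sum_\xi c_\xi\varphi_\xi(x)^2\le n^{-3},\qquad
\sum_\xi c_\xi\psi_\xi(y)^2\le n^{-3}.
\label{eq:diag}
\end{equation}
Call $B$ \emph{admissible} if $0\le b_\xi\le\min\{1,Mc_\xi\}$ for all $\xi$. In
that case,
\begin{equation}
|(BL_x)(y)|\le Mn^{-3},\qquad
\|B\|_{L^1(\nu)\to L^2(\nu)}^2=\max_y\sum_\xi b_\xi^2\psi_\xi(y)^2\le Mn^{-3},
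\label{eq:B}
\end{equation}
where the first bound follows from \eqref{eq:diag} and the Cauchy--Schwarz
inequality.

The next lemma bounds the visibility of one random codeword against a Poisson
background, when the component $BL_x$ of its output is cancelled.

\begin{lemma}\label{lem:replace}
Let $0<\kappa<\inf_{k\ge3}\kappa_k(R)$. Assume either that $B=0$, or that $B$
is admissible and $\kappa>R$. Let $X$ have a density $p\le3/2$ relative to
$\mu$, let $\calS\subseteq\calY^n$, and put
\[
g_x=\frac4M\,\ind_\calS\cdot(1-B)(L_x-Tp).
\]
Then $g_x\ge-1$ and, uniformly in $p$, $B$ and $\calS$,
\begin{equation}
\TV\bigl(\E_X\Poi(N(1+g_X)\nu),\ \Poi(N\nu)\bigr)
\le\frac{9N}{M^2}\Bigl[\sum_\xi(1-b_\xi)^4\sigma_\xi^4\Bigr]^{1/2}
+o\Bigl(\frac1M\Bigr).
\label{eq:replace}
\end{equation}
If also $\kappa<\kappa_2(R)$, the first term on the right can be omitted.
\end{lemma}

\begin{proof}
Since $L_x\ge0$, $Tp\le3/2$ and $Tp=\E L_X$, \eqref{eq:B} gives
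$g_x\ge-6/M-8n^{-3}\ge-1$. Below, all norms refer to $\bar\nu=N\nu$ and its
powers.

\emph{Step 1: a mixed-norm bound.} The definition in \ref{T1} gives
\[
\calI_k(h)(\omega)=\sum_{y\in\omega}\calI_{k-1}(h(y,\cdot))(\omega-y)
-\int\calI_{k-1}(h(y,\cdot))(\omega)\,d\bar\nu(y).
\]
By the Mecke identity,
$\E|\calI_k(h)|\le2\int\E|\calI_{k-1}(h(y,\cdot))|\,d\bar\nu(y)$. Apply this to
each variable outside a set $J$, and apply the second-moment bound of \ref{T1}
to the variables in $J$. The result is
\begin{equation}
\E|\calI_k(h)|\le2^{k-|J|}\sqrt{|J|!}
\int\Bigl(\int h^2\,d\bar\nu^{\otimes J}\Bigr)^{1/2}d\bar\nu^{\otimes J^c}.
\label{eq:mixed}
\end{equation}

\emph{Step 2: cancellation does no harm.} Define $\Pi h=(\int h\,d\nu)\,Tp$ and
$A=B+(1-B)\Pi$. Then $1-A=(1-B)(1-\Pi)$ and
$g_x=\frac4M\ind_\calS(1-A)L_x$. Since $Tp\le3/2$,
\[
\|1-A\|_{2\to2}\le3,\qquad
\|A\|_{1\to2}\le N^{-1/2}\Bigl(\|B\|_{L^1(\nu)\to L^2(\nu)}+\frac32\Bigr)\le1 .
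\]
The last inequality uses \eqref{eq:B} and the assumption that $B=0$ or
$\kappa>R$. We claim that for every function $h$ of $k$ variables,
\begin{equation}
\E\bigl|\calI_k\bigl(\ind_{\calS^k}(1-A)^{\otimes k}h\bigr)\bigr|
\le3^k\sqrt{k!}\,\min\{\|h\|_1,\|h\|_2\}.
\label{eq:filter}
\end{equation}
The indicator can only decrease the norms involved, so the $L^2$ bound follows
from \ref{T1}. For the $L^1$ bound, expand
$(1-A)^{\otimes k}=\sum_J(-1)^{|J|}A^{\otimes J}$. An $L^1\to L^2$ norm is
attained on point masses, so it is multiplicative under tensor products. By
\eqref{eq:mixed}, the term indexed by $J$ therefore contributes at most
$2^{k-|J|}\sqrt{k!}\,\|h\|_1$. Summing over $J$ proves \eqref{eq:filter}.

\emph{Step 3: the expansion.} Let $\calG$ be the set of inputs whose type $Q_X$
satisfies $D(Q_X\|P_X)\le2R$. Then
$\Pr\{X\notin\calG\}\le e^{-2nR+o(n)}$. Replacing $g_x$ by
$\tilde g_x=g_x\ind_\calG(x)$ thus changes the mixture by $o(1/M)$ in total
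variation.

The likelihood ratio of $\Poi((1+g)\bar\nu)$ relative to $\Poi(\bar\nu)$ is
\[
e^{-\int g\,d\bar\nu}\prod_{y\in\omega}(1+g(y))
=1+\sum_{k\ge1}\frac{\calI_k(g^{\otimes k})}{k!},
\]
as one sees by multiplying out the two factors. It remains to bound
\[
\frac12\sum_{k\ge1}a_k,\qquad
a_k=\frac1{k!}\,\E\bigl|\calI_k(\E_X\tilde g_X^{\otimes k})\bigr| .
\]

\emph{Step 4: the term $k=1$.} Since $\E_Xg_X=0$,
\[
\E_X\tilde g_X=-\frac4M\ind_\calS(1-A)\,\E_X[L_X\ind\{X\notin\calG\}].
\]
By \eqref{eq:filter}, $a_1\le12N\Pr\{X\notin\calG\}/M$. This is $o(1/M)$,
because $\kappa<\kappa_3(R)\le4R/3$.

\emph{Step 5: the terms with $\kappa<\kappa_k(R)$.} Write
\[
\E_X\tilde g_X^{\otimes k}=\frac{4^k}M\ind_{\calS^k}(1-A)^{\otimes k}h_k,
\qquad h_k=M^{1-k}\,\E_X[L_X^{\otimes k}\ind_\calG(X)].
\]
The expectation in $h_k$ is at most $3/2$ times the $n$-fold product of
$\ell_k$. Alternatively, by Jensen's inequality and the definition of $\calG$,
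its $(1+s)$-th power has $\nu^{\otimes k}$-integral at most
$e^{nk\bar\Lambda(s)}$. Since $\min\{h,h^2\}\le h^{1+s}$ for $h\ge0$ and
$0\le s\le1$, definition \eqref{eq:kk} gives
\[
\chi_k:=\int\min\{h_k,h_k^2\}\,d\bar\nu^{\otimes k}
\le\tfrac94\,e^{-nk[\kappa_k(R)-\kappa]}.
\]
Apply \eqref{eq:filter} with the $L^1$ norm to $h_k\ind\{h_k>1\}$, and with the
$L^2$ norm to $h_k\ind\{h_k\le1\}$. If $\kappa_k(R)-\kappa\ge\delta>0$, we get
\[
a_k\le\frac{12^k}M\bigl(\chi_k+\sqrt{\chi_k}\bigr)
\le\frac4M\bigl(12e^{-n\delta/2}\bigr)^k .
\]
One $\delta$ serves all $k\ge3$, so $\sum_{k\ge3}a_k=o(1/M)$. If
$\kappa<\kappa_2(R)$, then $a_2=o(1/M)$ as well.

\emph{Step 6: the term $k=2$ in general.} Regard functions of two outputs as
operators on $L^2(\nu)$. In the positive semidefinite order,
\[
\E_X\bigl[((1-B)(L_X-Tp))^{\otimes2}\ind_\calG(X)\bigr]
\preceq\E_X((1-B)L_X)^{\otimes2}
\preceq\frac32\sum_\xi(1-b_\xi)^2\sigma_\xi^2\,\psi_\xi^{\otimes2}.
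\]
The first inequality holds because a covariance is dominated by a second
moment, and the second because $p\le3/2$. The Hilbert--Schmidt norm is monotone
on positive semidefinite operators. Therefore
\[
\|\E_X\tilde g_X^{\otimes2}\|_2
\le\frac{24N}{M^2}\Bigl[\sum_\xi(1-b_\xi)^4\sigma_\xi^4\Bigr]^{1/2}.
\]
By \ref{T1}, $a_2/2$ is at most $\sqrt2/4$ times this quantity, which gives
\eqref{eq:replace}.
\end{proof}

In the next two subsections, we give the observer a Poisson number of outputs
with mean $4N$. This number exceeds $N$ with probability tending to one, and
the observer can then keep $N$ outputs chosen at random. It therefore suffices
to prove that
\begin{equation}
\TV\bigl(\E_\calC\Poi(4NP_\calC),\ \Poi(4N\nu)\bigr)\to0 .
\label{eq:goal}
\end{equation}
The restriction on the key is imposed afterwards.

\subsection{The self-balancing ensemble}

Let $R<\kappa<\kb(R)$. Choose $\kappa'\in(\kappa,\ka(R))$, and let $\calS$ be
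the set of outputs whose type $Q_Y$ satisfies $D(Q_Y\|P_Y)\le\kappa'$. Then
$N\nu(\calS^c)\to0$. Moreover,
\begin{equation}
\max_{y\in\calS}\int L_x(y)\ind\{L_x(y)>Mn^{-3}\}\,d\mu(x)\to0 .
\label{eq:cover}
\end{equation}
Indeed, $L_x(y)\,d\mu(x)$ is the posterior law of the input given $y$. Under
this law, $\ln L_x(y)$ has variance $O(n)$. By \eqref{eq:ka} and compactness,
its mean is at most $n(R-\delta)$ for some $\delta>0$. Chebyshev's inequality
gives \eqref{eq:cover}.

\emph{Construction.} Let $\Gamma$ have multipliers $\{c_\xi\}$, and put
$B_t=1-(1-\Gamma)^{M-t}$ for $1\le t\le M$. Each $B_t$ is admissible. Let
$\delta_x$ be the density, relative to $\mu$, of a unit mass at $x$. Start from
$w_0=0$ and $G_0=0$. At step $t$, put $p_t=1-\Gamma w_{t-1}$. The construction
is \emph{active} at step $t$ if it was active at all earlier steps and
\[
\|p_t-1\|_\infty\le\tfrac12,\qquad 1+G_{t-1}\ge\tfrac12\ \mbox{ on }\calS .
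\]
If it is active, draw $x(t)$ from the probability distribution $p_t\mu$, and
set $\eta_t=\delta_{x(t)}-p_t$. Otherwise, draw $x(t)$ from $\mu$, and set
$\eta_t=0$. In both cases, put
\[
w_t=w_{t-1}+\delta_{x(t)}-1,\qquad G_t=G_{t-1}+\frac1M(1-B_t)T\eta_t .
\]
The density $p_t$ is the one in \eqref{eq:walk}, and the $\eta_t$ are
martingale differences. While the construction is active,
\begin{equation}
w_t=(1-\Gamma)w_{t-1}+\eta_t=\sum_{j\le t}(1-\Gamma)^{t-j}\eta_j .
\label{eq:w}
\end{equation}
Hence, if it is active at step $M$,
\begin{equation}
P_\calC=(1+Tw_M/M)\,\nu=(1+G_M)\,\nu .
\label{eq:PC}
\end{equation}
In words, $1+G_t$ is the output density forecast after $t$ steps, and
$B_tT\eta_t$ is the part of the $t$-th innovation that later codewords cancel.

\emph{Stability.} Suppose that deterministic functions $h_1,\ldots,h_t$ on
$\calX^n$ satisfy
\begin{equation}
\max_j\|h_j\|_\infty\le n^{-3},\qquad\sum_j\|h_j\|_{L^2(\mu)}^2\le n^{-3}.
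\label{eq:family}
\end{equation}
Then \ref{T2}, with $b=2n^{-3}$ and $v=\frac32n^{-3}$, gives
\[
\Pr\Bigl\{\Bigl|\sum_{j\le t}\langle h_j,\eta_j\rangle\Bigr|>\frac18\Bigr\}
\le2e^{-n^3/210}.
\]
For every $t\le M$, $x'$ and $y$, the following three families satisfy
\eqref{eq:family}.
\begin{enumerate}[label=(\alph*)]
\item $h_j(x)=\sum_\xi c_\xi(1-c_\xi)^{t-j}\varphi_\xi(x')\varphi_\xi(x)$. This
follows from \eqref{eq:diag} and $c^2\sum_{i\ge0}(1-c)^{2i}\le c$.
\item $h_j(x)=(B_jL_x)(y)/M$. This follows from \eqref{eq:B} and
$\sigma_\xi\le1$.
\item $h_j(x)=L_x(y)\ind\{L_x(y)\le Mn^{-3}\}/M$. This follows from
$\int L_x(y)\,d\mu(x)=1$.
\end{enumerate}
There are only exponentially many such families. With probability at least
$1-e^{-n^2}$, all their sums are at most $1/8$ in absolute value.

On this event, suppose that the construction is active through step $t$. Then
(a) and \eqref{eq:w} give $\|p_{t+1}-1\|_\infty\le1/8$. For $y\in\calS$, the
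value $G_t(y)$ is the sum for (c), minus the sum for (b), plus the contribution
of $L_x(y)\ind\{L_x(y)>Mn^{-3}\}$. Since $\eta_j\ge-3/2$, the last contribution
is at least $-o(1)$, by \eqref{eq:cover}. Thus $G_t\ge-1/4-o(1)$ on $\calS$,
and step $t+1$ is active. By induction, \eqref{eq:PC} holds with probability at
least $1-e^{-n^2}$.

\emph{Undetectability.} Every codeword has marginal density at most $3/2$. So
under either hypothesis, the expected number of outputs outside $\calS$ is at
most $6N\nu(\calS^c)\to0$, and we may restrict both processes to $\calS$.

Let $\mathbb P_t$ be the law of the Poisson process on $\calS$ with the random
intensity $4N(1+G_t)\nu$. Then $\mathbb P_0$ is the law under $\calH_0$, and
$\mathbb P_M$ is within $e^{-n^2}$ of the law under $\calH_1$. Condition on the
first $t-1$ steps. If step $t$ is inactive, then $G_t=G_{t-1}$. If it is
active, then on $\calS$,
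\[
4N(1+G_t)=N(3+4G_{t-1})+N(1+g_{x(t)}),
\]
where $g$ is as in Lemma~\ref{lem:replace}, with $p=p_t$ and $B=B_t$. Both
terms are nonnegative, so all the laws $\mathbb P_t$ are well defined. The
first term does not depend on $x(t)$, and superposing a common independent
process cannot increase total variation. Lemma~\ref{lem:replace} therefore
bounds $\TV(\mathbb P_t,\mathbb P_{t-1})$. Summing over $\tau=M-t$,
\begin{equation}
\TV(\mathbb P_M,\mathbb P_0)\le\frac{9N}{M^2}\sum_{\tau=0}^{M-1}
\Bigl[\sum_\xi(1-c_\xi)^{4\tau}\sigma_\xi^4\Bigr]^{1/2}+o(1).
\label{eq:sum}
\end{equation}

For $0<c\le1$ and $0\le u\le1$, we have
$(1-c)^{4\tau}\le(c\max\{\tau,1\})^{-2u}$. Since $4-2u\alpha=\alpha$,
\eqref{eq:Z} and \eqref{eq:c} give
\[
\sum_\xi c_\xi^{-2u}\sigma_\xi^4
=n^{6u}Z(\alpha)^{2un}\Bigl(\sum_a\sigma_a^\alpha\Bigr)^n
\le n^6Z(\alpha)^{(1+2u)n}.
\]
Also, $\sum_{\tau=0}^{M-1}\max\{\tau,1\}^{-u}\le M^{1-u}(2+\ln M)$. The first
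term in \eqref{eq:sum} is thus at most
\[
9n^3(2+\ln M)\,\frac{N\,Z(\alpha)^{(u+1/2)n}}{M^{1+u}}
\doteq e^{-n[\kp(R)-\kappa]}\to0 .
\]
This proves \eqref{eq:goal}. Undetectability is preserved when $\kappa$ is
decreased. So if $\kb(R)>R$, every $\kappa<\kb(R)$ is achievable with an
unrestricted key.

\subsection{Independent codewords}

Let $0<\kappa<\kr(R)$, and draw the codewords independently from $\mu$. Since
$\kappa<\kappa_2(R)\le R$, the mean number $\lambda=4N/M$ of uses of a codeword
tends to zero. The outputs of the different codewords form i.i.d.\ clusters,
each nonempty with probability at most $\lambda$.

Split the codebook into two nearly equal halves. By \ref{T3}, at a cost of
$\lambda$ in total variation, we may take the number of nonempty clusters in
the second half to be Poisson. Its clusters of size one then form a Poisson
process, independent of the other clusters, with intensity at least
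$\lfloor M/2\rfloor\lambda e^{-\lambda}\nu\ge N\nu$. We have thus extracted an
independent background $\Poi(N\nu)$.

Together with this background, a codeword $x$ of the first half contributes the
intensity
\[
N\nu+\lambda L_x\nu=\lambda\nu+N(1+g_x)\nu,\qquad g_x=\frac4M(L_x-1).
\]
By the last assertion of Lemma~\ref{lem:replace}, with $B=0$, $p=1$ and
$\calS=\calY^n$, replacing its cluster by $\Poi(\lambda\nu)$ costs $o(1/M)$.
Replace all clusters of the first half in this way, one at a time. Next, undo
the Poisson approximation of the second half, at a further cost of $\lambda$.
The first half now supplies the background $\Poi(N\nu)$, and we replace the
clusters of the second half as before. The total cost is $o(1)$, which proves
\eqref{eq:goal}.

\subsection{Shortening the key}

We first show that in both ensembles,
\begin{equation}
\E_\calC D(P_\calC\|\nu)=O\bigl(ne^{-nE(R)}\bigr).
\label{eq:KL}
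\end{equation}
For independent codewords, read $B_t=0$ and $\eta_t=\delta_{x(t)}-1$ below.
Split $L_x=L_x'+L_x''$, where $L_x'=L_x\ind\{L_x>M\}$. For $0\le s\le1$, both
$L_x'$ and $(L_x'')^2/M$ are at most $L_x^{1+s}M^{-s}$. With norms now taken
relative to $\nu$, it follows that
\[
\int\|L_x'\|_1\,d\mu\le e^{-nE(R)},\qquad
\int\|L_x''\|_2^2\,d\mu\le Me^{-nE(R)}.
\]
By \eqref{eq:B}, $\|B_tL_x'\|_2^2\le M\|L_x'\|_1^2\le M\|L_x'\|_1$. The identity
\[
(1-B_t)L_x=L_x'+[(1-B_t)L_x''-B_tL_x']
\]
splits $G_M$ into two martingale sums, $G'$ and $G''$. The triangle inequality
gives $\E\|G'\|_1\le3e^{-nE(R)}$, and orthogonality of the increments gives
$\E\|G''\|_2^2\le6e^{-nE(R)}$.

Write $P_\calC=(1+G)\nu$. Since $1+G\le e^{O(n)}$,
\[
D(P_\calC\|\nu)=\int[(1+G)\ln(1+G)-G]\,d\nu
\le O(n)\int\min\{|G|,G^2\}\,d\nu .
\]
Whenever \eqref{eq:PC} holds, $G=G'+G''$, and then
$\min\{|G|,G^2\}\le2|G'|+2(G'')^2$. The event that \eqref{eq:PC} fails
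contributes $O(ne^{-n^2})$. This proves \eqref{eq:KL}.

Now suppose that the ensemble is undetectable at $\kappa$, and that
$\kappa<E(R)+\gamma$ with $\gamma<\infty$. If $\gamma=0$, then by \eqref{eq:KL}
a single codebook satisfies $ND(P_\calC\|\nu)\to0$, and Pinsker's inequality
finishes the proof.

If $\gamma>0$, draw $K=\lfloor\exp\{e^{n\gamma}\}\rfloor$ codebooks
independently from the ensemble. We apply the standard soft covering argument
\cite{HV93,Hayashi06}, with whole codebooks in the role of codewords. Split
$P_\calC^{\otimes N}$ according to whether it exceeds
$\sqrt K\,\nu^{\otimes N}$. Bound the large part by its mass, and the small
part by its variance and the Cauchy--Schwarz inequality. This gives
\[
\E\,\TV\Bigl(\frac1K\sum_{i=1}^KP_{\calC_i}^{\otimes N},\
\E_\calC P_\calC^{\otimes N}\Bigr)
\le\Pr\Bigl\{\ln\frac{P_\calC^{\otimes N}}{\nu^{\otimes N}}>\frac{\ln K}2\Bigr\}
+K^{-1/4},
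\]
where the probability refers to $\calC$ and its $N$ outputs. The negative part
of a log-likelihood ratio has mean at most $1$. By Markov's inequality and
\eqref{eq:KL}, the probability is therefore at most
\[
\frac{2[N\,\E_\calC D(P_\calC\|\nu)+1]}{\ln K}\to0 .
\]
Hence the uniform distribution on some list of $K$ codebooks is undetectable at
$\kappa$. This completes the proof of Theorem~\ref{thm:direct}.

\begin{thebibliography}{99}

\bibitem{ALS21} R.~Alweiss, Y.~P.~Liu and M.~Sawhney, ``Discrepancy
minimization via a self-balancing walk,'' \emph{Proc.\ STOC}, 2021.

\bibitem{BH84} A.~D.~Barbour and P.~Hall, ``On the rate of Poisson
convergence,'' \emph{Math.\ Proc.\ Cambridge Philos.\ Soc.}, vol.~95, 1984.

\bibitem{Bloch16} M.~R.~Bloch, ``Covert communication over noisy channels: a
resolvability perspective,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~62, 2016.

\bibitem{CW14} T.~T.~Cai and Y.~Wu, ``Optimal detection of sparse mixtures
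against a given null distribution,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~60,
2014.

\bibitem{CG24} M.~Christ and S.~Gunn, ``Pseudorandom error-correcting codes,''
\emph{Proc.\ CRYPTO}, 2024.

\bibitem{CT06} T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information
Theory}, 2nd ed., Wiley, 2006.

\bibitem{DFGR19} R.~Dwivedi, O.~N.~Feldheim, O.~Gurel-Gurevich and A.~Ramdas,
``The power of online thinning in reducing discrepancy,'' \emph{Probab.\ Theory
Related Fields}, vol.~174, 2019.

\bibitem{DM24} R.~Dwivedi and L.~Mackey, ``Kernel thinning,'' \emph{J.\ Mach.\
Learn.\ Res.}, vol.~25, 2024.

\bibitem{Freedman75} D.~A.~Freedman, ``On tail probabilities for martingales,''
\emph{Ann.\ Probab.}, vol.~3, 1975.

\bibitem{HV93} T.~S.~Han and S.~Verd\'u, ``Approximation theory of output
statistics,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~39, 1993.

\bibitem{Hayashi06} M.~Hayashi, ``General nonasymptotic and asymptotic formulas
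in channel resolvability and identification capacity and their application to
the wiretap channel,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~52, 2006.

\bibitem{Hayashi11} M.~Hayashi, ``Exponential decreasing rate of leaked
information in universal random privacy amplification,'' \emph{IEEE Trans.\
Inf.\ Theory}, vol.~57, 2011.

\bibitem{HPW} X.~He, S.~S.~Pradhan and A.~Winter, ``On the strong converse
exponent and error exponent of the classical soft covering,'' arXiv:2409.18307.

\bibitem{HK14} J.~Hou and G.~Kramer, ``Effective secrecy: reliability,
confusion and stealth,'' \emph{Proc.\ ISIT}, 2014.

\bibitem{LP17} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process},
Cambridge University Press, 2017.

\bibitem{Merhav26a} N.~Merhav, ``Soft covering through the lens of hypothesis
testing,'' arXiv:2605.19573, 2026.

\bibitem{Merhav26b} N.~Merhav, ``Soft covering via hypothesis testing:
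typical-code exponents and mismatched detection,'' arXiv:2606.08124, 2026.

\bibitem{Paninski08} L.~Paninski, ``A coincidence-based test for uniformity
given very sparsely sampled discrete data,'' \emph{IEEE Trans.\ Inf.\ Theory},
vol.~54, 2008.

\bibitem{PTM17} M.~B.~Parizi, E.~Telatar and N.~Merhav, ``Exact random coding
secrecy exponents for the wiretap channel,'' \emph{IEEE Trans.\ Inf.\ Theory},
vol.~63, 2017.

\bibitem{RBO22} E.~Romanov, T.~Bendory and O.~Ordentlich, ``On the role of
channel capacity in learning Gaussian mixture models,'' \emph{Proc.\ COLT},
2022; arXiv:2202.07707.

\bibitem{TW26} K.~Takahashi and S.~Watanabe, ``Classical-quantum channel
resolvability using matrix multiplicative weight update algorithm,''
arXiv:2601.12230, 2026.

\bibitem{Wyner75} A.~D.~Wyner, ``The common information of two dependent random
variables,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~21, 1975.

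\bibitem{YC19} S.~Yagli and P.~Cuff, ``Exact exponent for soft covering,''
\emph{IEEE Trans.\ Inf.\ Theory}, vol.~65, 2019.

\bibitem{YT19} L.~Yu and V.~Y.~F.~Tan, ``R\'enyi resolvability and its
applications to the wiretap channel,'' \emph{IEEE Trans.\ Inf.\ Theory},
vol.~65, 2019.

\end{thebibliography}
\end{document}
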